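# Sublinear-Time Expander Decomposition using PageRank Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expander decomposition divides a graph into parts of large conductance while cutting few edges. We show that in an arbitrary undirected graph, the part containing a given vertex can be identified without reading most of the graph. The algorithm knows the number of edges $m$, and may ask for degrees, neighbors, and uniformly random edges. For fixed $\gamma\in(0,1/2]$ and $\exp(-\log^{1/3}m)\le\epsilon\le 1/2$, it answers each query in time $m^{1/2+\gamma+o(1)}$. With high probability the answers describe a single partition that cuts at most $\epsilon m$ edges, and every part induces a subgraph with conductance at least $(\epsilon/\log m)^{2^{O(1/\gamma)}}$. The exponent $1/2$ cannot be lowered. More generally, for $1\le q\le\sqrt m$, we obtain query time $q\,m^{\gamma+o(1)}$ after preprocessing time $m^{1+\gamma+o(1)}/q$. The main tools are the push algorithm for PageRank and a flow property of sweep sets that survives sampling error.

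## 1 Introduction

Every graph can be turned into a disjoint union of expanders by deleting a small fraction of its edges [13, 21]. This fact is a standard way to extend an algorithm from expanders to all graphs, and such a decomposition can be computed in nearly linear time [20]. A sublinear-time algorithm cannot afford even that. It can use a decomposition in its analysis, as Goldreich and Ron did [9], but it has no way to ask which part a vertex is in.

Local partitioning is a natural starting point. Spielman and Teng [21] found sparse cuts by exploring outward from a vertex, and applied this recursively to decompose a graph. Andersen, Chung, and Lang [2] improved the local step using approximate PageRank vectors, and later work has nearly removed its overhead [3, 15]. These algorithms spend time at least proportional to the volume of the set they find, and a part of a decomposition may contain most of the graph.

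Faster access to a partition is known under structural assumptions. Partition oracles [11, 14] apply to graphs that fall apart into pieces of bounded size, such as minor-free graphs of bounded degree. Local reconstructors and clustering oracles [8, 12, 17] apply to graphs that are close to an expander or to a union of well-separated expanders, and recent work allows such clusters to lie in arbitrary noise [23]. There are also sublinear testers for cluster structure [7], for large induced expanders [18], and for near-bipartiteness [22]. To our knowledge, no previous algorithm gives sublinear-time access to an expander decomposition of an arbitrary graph.

We give such an algorithm, assuming that $m$ is known and that random edges can be sampled. The obstacle is that the birthday paradox does not compose. Deciding on which side of a cut a vertex lies takes about $\sqrt m$ random walks. Finding the next cut takes $\sqrt m$ walks confined to one side, and every step of those walks needs such a decision. We arrange for all large batches of walks to run in the original graph, so that only a few walks are ever confined to a piece. The analysis rests on the following results.

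- The push algorithm of [2] can estimate the PageRank values between a query vertex and random starting vertices at all scales at once (Theorem 1).
- A sweep set of a PageRank average is well connected, through its own edges, to the mass being averaged. This remains true when the average is only estimated (Theorem 2).
- Sorting vertices by how far their PageRank vectors spread divides the graph into pieces on which all very sparse cuts are nearly determined by a small set of labels (Theorem 3 and Lemma 3).
- Using the labels, a shallow recursion splits these pieces until almost no volume lies behind a very sparse cut (Theorem 4). A final sweep produces true induced expanders (Theorem 5).

Together these give Theorem 6. For $\epsilon,\gamma\in(0,1/2]$, let
$$\phi=(\epsilon/\log m)^{2^{O(1/\gamma)}},\qquad T=m^{\gamma}\phi^{-O(\log(1/\phi))}.$$
With high probability we obtain a partition into $\phi$-expanders that cuts at most $\epsilon m$ edges, with preprocessing time $Tm/q$ and query time $Tq$, for any $1\le q\le\sqrt m$. The constants in the exponents are very large, and we have not optimized them. The conductance is polylogarithmic for fixed $\epsilon$ and $\gamma$, but it is much smaller than what can be achieved by reading the whole graph.

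## 2 Preliminaries

The graph $G=(V,E)$ is undirected and unweighted, with $m\ge3$ edges and no isolated vertices. Let $\pi(a)=d(a)/2m$, and call $\pi(S)$ the *measure* of $S$. We write $\pi_P$ for $\pi$ conditioned on $P$, and
$$f[S]=\sum_{a\in S}\pi(a)f(a).$$
The set of edges inside $P$ is $E(P)$, so $|E(P)|\le m\pi(P)$. For disjoint sets, $e(S,S')$ is the number of edges between them divided by $m$. The propositions in this section are standard, and are proved in the Appendix.

### 2.1 PageRank vectors

An *$\alpha$-walk in $P$* is a lazy random walk that stops with probability $\alpha\le1/2$ before each step, and stays in place whenever it chooses an edge leaving $P$. Its endpoint distribution from $a$ is the PageRank vector $\mathrm{pr}^P_\alpha(a)$. We write $R^P_\alpha\kappa(a)$ for the expected value of a function $\kappa$ at the endpoint. For walks in $V$, let
$$h(a,v)=\mathrm{pr}^V_\alpha(a)(v)/\pi(v).$$
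This is symmetric by reversibility, and is at most $2m$.

**Proposition 1.** *Let $\mathcal P$ be a family of disjoint sets. From each $a\in P\in\mathcal P$, start an $\alpha$-walk in $P$ with weight $\pi(a)$. The weight of the walks that traverse an edge of a set $E'$ is at most $|E'|/(\alpha m)$.*

**Proposition 2.** *If $g=R^P_\alpha\kappa$, then for every function $f$,*
$$\big(f\cdot(\kappa-g)\big)[P]=\frac{1-\alpha}{4\alpha m}\sum_{ab\in E(P)}(f(a)-f(b))(g(a)-g(b)).\tag{1}$$
*Furthermore,*
$$\frac1m\sum_{ab\in E(P)}(g(a)-g(b))^2\le2\alpha\,\kappa^2[P],\tag{2}$$
$$\frac1m\sum_{ab\in E(P)}\|\mathrm{pr}^P_\alpha(a)-\mathrm{pr}^P_\alpha(b)\|_1\le\pi(P)\sqrt{8\alpha\log2m}.\tag{3}$$

Inequality (3) is an entropy bound of the kind used in [5]. We round distributions using exponential clocks [6]. A *set of clocks* consists of independent exponential variables $\tau_v$ with rates $\pi(v)$. The *leader* of a distribution $p$ is the vertex minimizing $\pi(v)\tau_v/p(v)$.

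**Proposition 3.** *The leader of $p$ has distribution $p$. The leaders of $p$ and $p'$ differ with probability at most $\|p-p'\|_1$.*

### 2.2 Conductance, partitions, and local access

A set $U$ is a *$\phi$-expander* if every partition of $U$ into $S$ and $S'$ is crossed by at least $\phi\min(\mathrm{vol}(S),\mathrm{vol}(S'))$ edges. Volumes are sums of degrees in $G$, so the induced subgraph also has conductance at least $\phi$. Single vertices are expanders.

**Proposition 4.** *A multigraph with $N$ edges, loops allowed, can be partitioned in polynomial time into $\Omega(\beta^2/\log^2N)$-expanders while cutting at most $\beta N$ edges.*

For a family $\mathcal P$ of disjoint sets, $\mathrm{cut}(\mathcal P)$ is the fraction of edges that leave some member. An *$\eta$-refinement* of $\mathcal P$ is obtained by partitioning its members so that at most $\eta m$ further edges are cut in total.

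The algorithm knows $m$. In unit time it can obtain the degree of a vertex, its $i$th neighbor, or a uniformly random edge. Arithmetic has unit cost. As is usual for local computation algorithms [19], all queries share a random tape with random access. Each estimate uses its own portion of the tape, so it has the same value whenever it is recomputed. The partition therefore does not depend on which queries are asked.

"With high probability" means with probability $1-m^{-C}$, for any desired constant $C$. We use only polynomially many such events, and assume throughout that they all hold. Their failure has a negligible effect on the expectations below. In particular, all sampled $\alpha$-walks have length $O(\alpha^{-1}\log m)$. The notation $\tilde O$ hides powers of $\log m$.

## 3 Estimating many PageRank values at once

Fix $q\in[1,\sqrt m]$. Lofgren, Banerjee, and Goel [16] estimate one PageRank value by combining pushes with random walks. We do this for all starting vertices together, with an accuracy set by their clocks. A similar trade between preprocessing and query time appears in [8].

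**Theorem 1.** *Let $\alpha,\xi\in[m^{-O(1)},1/2]$. In time $\tilde O(m/(q\alpha\xi))$ one can set up a set of clocks and estimates $\hat h\ge0$ such that, with high probability,*
$$|\hat h(a,v)-h(a,v)|\le\xi\,(h(a,v)+c_v)\quad\text{for all }a,v,\qquad\text{where }c_v=\tau_v+\xi,$$
*and for every $a$ the nonzero values $\hat h(a,\cdot)$ can be listed in time $\tilde O(q/(\alpha\xi^2))$.*

We use the following form of [2, Theorem 1]. Given $v$ and $\epsilon_v\in(0,1]$, the algorithm `ApproximatePR` takes time $O(1/(\alpha\epsilon_v))$ and returns nonnegative vectors $p_v,r_v$ with $r_v(b)\le\epsilon_vd(b)$ and
$$\mathrm{pr}^V_\alpha(v)=p_v+\sum_br_v(b)\,\mathrm{pr}^V_\alpha(b).$$
Each push at $a$ adds at least $\alpha\epsilon_vd(a)$ to $p_v(a)$.

**Proof of Theorem 1.** Generate a rate-one Poisson process on $[0,2m/q]$, and mark each point with a sample from $\pi$. Let $\tau_v$ be the first point marked $v$. If there is none, let $\tau_v$ be $2m/q$ plus an exponential variable of rate $\pi(v)$, read from the tape when needed.

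If $c_v\le2m/q$, run `ApproximatePR` with $\epsilon_v=c_vq/2m$. Otherwise let $p_v=0$ and let $r_v$ be the unit mass at $v$. In both cases $x_v(b)=r_v(b)/(\pi(b)c_vq)$ is at most $1$, and symmetry gives
$$h(a,v)=\frac{p_v(a)}{\pi(a)}+c_vq\;\mathbb E_{b\sim\mathrm{pr}^V_\alpha(a)}\,x_v(b).\tag{4}$$
Index the nonzero entries of the computed vectors by the vertex where they occur.

Given $a$, run $n=O(q\xi^{-2}\log m)$ walks. At each endpoint $b$, record a hit for each $v$ with probability $x_v(b)$. To do so, lay intervals of lengths $x_v(b)$ end to end, and take those containing a point of a randomly shifted integer lattice. With stored prefix sums this costs $\tilde O(1+\sum_vx_v(b))$. Define $\hat h$ by replacing the expectation in (4) with the hit frequency. The stated accuracy follows from the Chernoff bound.

For a standard exponential $Z$ and $0<y\le1$, we have $\mathbb E\min(1,y/Z)\le y(2+\log(1/y))$. Thus for any distribution $p$, the sum $\sum_v\min(1,p(v)/(\pi(v)\tau_v))$ has mean $O(\log m)$. Its terms are independent, so it is $O(\log m)$ with high probability.

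Taking $p=\pi$ gives $\sum_v1/c_v=O(\xi^{-1}\log m)$, which bounds the cost of the pushes. Taking $p=\mathrm{pr}^V_\alpha(b)$ gives $\sum_v\min(1,h(b,v)/\tau_v)=O(\log m)$ for all $b$. Since $\alpha r_v(b)\le\pi(b)h(b,v)$, it follows that $\sum_vx_v(b)=\tilde O(1/\alpha)$. Finally, $p_v(a)>0$ implies $h(a,v)\ge\alpha\tau_v$, so this happens for only $\tilde O(1/\alpha)$ vertices $v$. □

We also need sums over a band of PageRank values. For $s\ge1$ and $0<s'\le s$, let
$$A(a,v)=\big(\min(h(a,v),s)-s'\big)_+.\tag{5}$$

**Lemma 1.** *Let $0<\sigma\le1$, with $s$, $1/s'$, and $1/\sigma$ at most $m^{O(1)}$. Let $\Lambda=Cs\sigma^{-2}\log^2m$ for a large constant $C$. One application of Theorem 1, with $\xi=\sigma s'/(100\Lambda)$, gives weights $\omega_v\ge0$ and estimates $\hat A$ such that each of the following holds with high probability.*

1. *For a fixed $f:V\to[0,s]$ with $f[V]\le1$, we have $|\sum_v\omega_vf(v)-f[V]|\le\sigma$.*
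2. *For every $a$, we have $\sum_v\omega_v|\hat A(a,v)-A(a,v)|\le\sigma$.*
3. *A fixed set $S$ contains $O(\Lambda\pi(S)+\log m)$ vertices of nonzero weight.*

We call the vertices of nonzero weight *landmarks*.

**Proof.** Let $\omega_v=\pi(v)/(1-e^{-\Lambda\pi(v)})$ if $\tau_v\le\Lambda$, and let $\omega_v=0$ otherwise. When $\Lambda\pi(v)$ exceeds a large multiple of $\log m$, we have $\omega_v=(1\pm\sigma/2)\pi(v)$ with high probability. The other weights are independent, have means $\pi(v)$, and are $O(\Lambda^{-1}\log m)$. Parts 1 and 3 now follow from Chernoff bounds.

Define $\hat A$ by using $\hat h$ in (5). At a landmark, $|\hat h-h|\le\xi h+\sigma s'/50$. Hence $\hat A=A$ unless $s'/2<h<2s$, and in that range $|\hat A-A|\le\sigma\min(h,s)/10$. Applying part 1 to $\min(h(a,\cdot),s)$ proves part 2. □

## 4 A flow property of sweep sets

The following procedure takes a function $\kappa:P\to[0,1]$ and returns the vertices whose PageRank vectors place noticeable weight on it.

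> `Sweep`$(P,\kappa,\delta,\alpha)$:
> 1. Let $g=R^P_\alpha\kappa$, and let $\hat g$ be an estimate with $|\hat g-g|\le\alpha\delta/4$ everywhere.
> 2. Choose $\theta$ uniformly from $[\delta,2\delta]$.
> 3. Return $U=\{a\in P:\hat g(a)\ge\theta\}$.

The set $U$ is not listed. To test a vertex, we compute its value of $\hat g$ from $O((\alpha\delta)^{-2}\log m)$ walks. The analysis considers the net flow across the boundary of a set, as in [1], but applies this to every subset of $U$.

**Theorem 2.** *The set $U$ has the following properties.*

1. $\mathbb E_\theta\,e(U,P\setminus U)\le2\sqrt\alpha\,\pi(P)/\delta$.
2. *We have $g\le3\delta$ on $P\setminus U$, and $\kappa[P\setminus U]\le3\delta\,\pi(P\setminus U)$.*
3. *Every $S\subseteq U$ satisfies $\frac\delta2\pi(S)\le\kappa[S]+e(S,U\setminus S)/\alpha$.*

**Proof.** An edge $ab$ is cut with probability at most $(|g(a)-g(b)|+\alpha\delta/2)/\delta$. Part 1 follows from (2) and Cauchy–Schwarz.

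Taking $f$ to be the indicator of $S$ in (1) gives
$$g[S]-\kappa[S]=\frac{1-\alpha}{4\alpha m}\sum_{ab\in E,\ a\in S,\ b\in P\setminus S}(g(b)-g(a)).$$
The sum has at most $2m\pi(S)$ terms. The value of $g$ at a vertex outside $U$ exceeds its value at a vertex of $U$ by at most $\alpha\delta/2$.

For $S=P\setminus U$, the right side is therefore at least $-\delta\pi(S)/4$. Since $g\le9\delta/4$ on this set, part 2 follows.

For $S\subseteq U$, the terms with $b\notin U$ contribute at most $\delta\pi(S)/4$, and the others contribute at most $e(S,U\setminus S)/\alpha$. Since $g\ge3\delta/4$ on $S$, part 3 follows. □

## 5 Sorting vertices by scale

The construction has $L=\Theta(1/\gamma)$ levels. Let $\Delta=(4m)^{1/L}$, and for a sufficiently small constant $c$ define
$$\rho(L)=c\epsilon/\log m,\qquad\rho(j-1)=\rho(j)^{10^6}.$$
When discussing level $j$, we write
$$\rho=\rho(j),\qquad\rho_i=\rho^{10^i},\qquad\sigma=\rho_5/\Delta.$$
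Thus $\rho_{i+1}=\rho_i^{10}$, and any factor $O(\log m)$ is at most $1/\rho$. Let $\phi$ be the value of $\rho_{15}$ at level 1. We assume $\phi\ge1/m$, since otherwise we can read the graph and apply Proposition 4 in time $\phi^{-O(1)}$.

At level $j$, the kernel $h$ has teleport probability $\rho_1$. The kernel $A$ is given by (5) with $s=\Delta^j$ and $s'=\rho\Delta^{j-1}$. Each level divides some of the vertices into *cells*. We start with $V_1=V$, and with $V$ as the only cell of level 0.

> `Sort`$(j)$:
> 1. Let $\kappa(a)=\sum_v\pi(v)A(a,v)$, estimated by Lemma 1. Let $Y_j=$ `Sweep`$(V,\kappa,\rho,\rho_4)$.
> 2. Let $\mathcal C_j$ consist of the sets $C\cap V_j$, for cells $C$ of level $j-1$. Intersect these with $Y_j$ to obtain the family $\mathcal P_j$ of *pieces*.
> 3. Apply Theorem 1 with new clocks and $\xi=\sigma^2$. Let $v(a)$ maximize $\hat h(a,v)/\tau_v$. Put $a$ in the level-$j$ cell named $v=v(a)$ if $\hat h(a,v)\ge\max(\Delta^j,\sigma c_v)$.
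> 4. Discard the set $B_j$ of vertices in $V_j\setminus Y_j$ that have no level-$j$ cell. Let $V_{j+1}=V_j\setminus(Y_j\cup B_j)$.

On the cell named $v$ we have $h(a,v)=(1\pm O(\sigma))\hat h(a,v)>\Delta^j/2$. Since $h(\cdot,v)[V]=1$, a cell of level $j$ has measure at most $2\Delta^{-j}$. Consequently
$$\pi(P)\le2\Delta^{1-j}\quad\text{for every }P\in\mathcal P_j.\tag{6}$$
Since $h\le2m$, there are no cells of level $L$. Every vertex therefore lies in exactly one piece or one set $B_j$.

Call a set $Q$ *thin* if
$$A(Q):=\sum_{a,v\in Q}\pi(a)\pi(v)A(a,v)<\tfrac\rho4\pi(Q).$$
Since $A\le\Delta^j$, every nonempty set of measure less than $\rho\Delta^{-j}/4$ is thin.

**Theorem 3.** *We have $\mathbb E\,\pi(B_j)=O(\rho)$. With probability $1-O(\rho)$, level $j$ is **regular**, meaning that*

1. *$\mathrm{cut}(\mathcal P_j)\le2\rho_3$, and*
2. *in every $\rho_5$-refinement of $\mathcal P_j$, the thin parts have total measure at most $\rho_2^5$.*

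**Proof.** Fix $a$, and let $Z_1<Z_2$ be the two smallest values of $\tau_v/h(a,v)$. Then $Z_1$ is standard exponential. Given the leader, $Z_2-Z_1$ is exponential with rate at most one. Except with probability $O(\rho^2)$, we therefore have $Z_1\le\rho^{-2}$, $Z_2-Z_1\ge\rho^2$, and $\tau_v\ge\xi$ for all $v$.

In that case the largest score $y=1/Z_1$ exceeds every other score $h(a,v)/\tau_v$ by a factor of at least $1+\rho^4$. All scores are estimated to within $\xi(y+2)\le3\xi y/\rho^2$. Hence, except with probability $\rho$, the vertex $v=v(a)$ is the leader of $\mathrm{pr}^V_{\rho_1}(a)$ and satisfies $\hat h(a,v)\ge\max(h(a,v)/2,\sigma c_v)$.

Now let $a\in V_j\setminus Y_j$, and let $C\in\mathcal C_j$ contain it. Apart from the exceptional event, $a$ is discarded only if its leader has $h(a,v)\le2\Delta^j$. For such $v$, we have $h(a,v)\le2A(a,v)+2\rho\Delta^{j-1}$. Since $\pi(C)\le2\Delta^{1-j}$,
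$$\Pr[a\in B_j]\le\mathrm{pr}^V_{\rho_1}(a)(V\setminus C)+2\kappa(a)+5\rho.$$
Summing over $a$, and using Proposition 1 and Theorem 2(2), gives
$$\mathbb E\,\pi(B_j)\le\mathbb E\,\mathrm{cut}(\mathcal C_j)/\rho_1+11\rho.$$

An edge counted in $\mathrm{cut}(\mathcal C_{j+1})$ is counted in $\mathrm{cut}(\mathcal C_j)$, leaves $Y_j$, touches $B_j$, or has different values of $v(\cdot)$ at its ends. By Theorem 2(1), inequality (3), and Proposition 3,
$$\mathbb E\,\mathrm{cut}(\mathcal C_{j+1})\le3\,\mathbb E\,\mathrm{cut}(\mathcal C_j)/\rho_1+O(\rho).$$
Since $\mathrm{cut}(\mathcal C_1)=0$ and $\rho(j-1)=\rho_6$, induction gives $\mathbb E\,\mathrm{cut}(\mathcal C_j)=O(\rho_6)$ and $\mathbb E\,\pi(B_j)=O(\rho)$.

By Markov's inequality, with probability $1-O(\rho)$ we have $\mathrm{cut}(\mathcal C_j)\le\rho_5$ and $e(Y_j,V\setminus Y_j)\le\rho_3$. This gives part 1. For a $\rho_5$-refinement $\mathcal Q$, it also gives
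$$\sum_{Q\in\mathcal Q}e(Q,Y_j\setminus Q)\le4\rho_5,\qquad\sum_{Q\in\mathcal Q}(\kappa[Q]-A(Q))\le\frac{\mathrm{cut}(\mathcal Q)}{\rho_1}\le\frac{3\rho_3}{\rho_1}.$$
The second bound uses $A\le h$ and Proposition 1. Summing Theorem 2(3) over the thin parts shows that their measure is at most $\frac4\rho(3\rho_3/\rho_1+4\rho_5/\rho_4)\le\rho_2^5$. □

**Lemma 2.** *Let $Q$ be a subset of a piece in $\mathcal P_j$. There is a trial, using at most one walk in $V$ and one membership test for $Q$, whose output on success has distribution $(1\pm O(\sigma))\pi_Q$. If $Q$ is not thin, the trial succeeds with probability at least $\rho/(8\Delta)$.*

**Proof.** For $j=1$, sample from $\pi$ and test membership. Otherwise, let $v$ name the cell containing $Q$, and use the kernel of level $j-1$. Walk from $v$. If the endpoint $a$ lies in $Q$, accept it with probability $\Delta^{j-1}/\hat h(a,v)$. Each $a\in Q$ is output with probability $(1\pm O(\sigma))\Delta^{j-1}\pi(a)$. □

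Next we draw new landmarks and use them to give each $a\in P\in\mathcal P_j$ a random label $\lambda(a)$. Each call below uses independent randomness.

> `Label`$(a)$:
> 1. Let $b$ be the endpoint of a $\rho_6$-walk in $P$ from $a$.
> 2. Choose the landmark $v$ with probability $\omega_v\hat A(b,v)/2$, and choose nothing with the remaining probability. If $v\in P$, return $v$.
> 3. Repeat. After $\lceil\rho^{-2}\rceil$ failed attempts, return a special label $\bot$.

By (6) and Lemma 1(3), each piece uses only $(\Delta/\rho)^{O(1)}$ labels.

**Lemma 3.** *Suppose level $j$ is regular. With high probability, for every $\rho_7$-refinement $\mathcal Q$ of $\mathcal P_j$ there is a map $F$ from labels to parts of $\mathcal Q$ with*
$$\sum_{P\in\mathcal P_j}\sum_{a\in P}\pi(a)\Pr[a\notin F(\lambda(a))]\le\rho_2.$$

**Proof.** We first bound the probability of $\bot$. On a piece $P$, let $\kappa'(b)=\sum_{v\in P}\pi(v)A(b,v)$. For the analysis only, let $U=$ `Sweep`$(P,\kappa',\rho/16,\rho_6)$, with exact values and the threshold that cuts fewest edges. By Theorem 2, these sets define a $\rho_5$-refinement in which every nonempty $P\setminus U$ is thin. Their total measure is thus at most $\rho_2^5$. From a vertex of $U$, an attempt succeeds with probability at least $\rho/32-\sigma$. All attempts fail with probability at most $e^{-1/(40\rho)}\le\rho_2^5$.

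For a landmark $v\in P$, let $w_v(S)=\sum_{b\in S}\pi(b)A(b,v)$. Let $F(v)$ be the part inside $P$ that maximizes $w_v$, and put $i_v=w_v(P)-w_v(F(v))$. Then
$$i_v^2\le w_v(P)\,i_v\le\sum_{b,b'}\pi(b)\pi(b')A(b,v)A(b',v),$$
where the sum is over ordered pairs of vertices of $P$ in different parts.

Apply Lemma 1(1) to all the functions $A(b,\cdot)A(b',\cdot)/\Delta^j$. These do not depend on $\mathcal Q$. Using $A\le h$ and (6), we get
$$\sum_v\omega_vi_v^2\le\sum_P\sum_{b,b'}\pi(b)\pi(b')\Big(\sum_{v\in V}\pi(v)h(b,v)h(b',v)+\sigma\Delta^j\Big)\le\frac{2\,\mathrm{cut}(\mathcal Q)}{\rho_1}+2\sigma\Delta.$$
The last step applies Proposition 1 to two independent walks from $v\sim\pi$, which end in different parts only if one of them crosses a boundary. Since $\sum_v\omega_v\le2$, Cauchy–Schwarz gives $\sum_v\omega_vi_v\le4\sqrt{\rho_3/\rho_1}$.

When $a$ is weighted by $\pi$, so is the vertex $b$ in each attempt. An attempt produces a wrong label only if $a$ and $b$ are in different parts, or if $b\notin F(v)$. These events have total weight at most $\rho_7/\rho_6+4\sqrt{\rho_3/\rho_1}+\sigma\le\rho_2^4$. Summing over the attempts proves the lemma. □

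## 6 Splitting the pieces

The labels let us look for cuts in a small explicit graph. The next procedure applies to any subset $P$ of a piece in $\mathcal P_j$. Labels are always computed in that original piece. We take $n_0=(\Delta/\rho)^{O(1)}$ sufficiently large.

> `Split`$(P,M,\alpha)$:
> 1. Draw $n_0$ vertices of $P$ by Lemma 2. If $16\Delta n_0/\rho$ trials do not suffice, discard $P$.
> 2. From each sample $a$, run an $\alpha$-walk in $P$ to a vertex $b$, and join $\lambda(a)$ to $\lambda(b)$ by an edge.
> 3. By Proposition 4, partition this multigraph into $\rho_1^3$-expanders, called *groups*, cutting at most a $\rho_1$ fraction of its edges. A group is *large* if it has more than a $1/M$ fraction of the volume, and *small* otherwise.
> 4. Let $\kappa_P(a)$ be the probability that $\lambda(a)$ is in a large group. Declare $U=$ `Sweep`$(P,\kappa_P,\rho_1,\alpha^{10})$ *finished*.
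> 5. For a group $\Gamma$, let $f_\Gamma(a)$ be the probability that the endpoint of an $\alpha$-walk in $P$ from $a$ receives a label in $\Gamma$. Let $\hat f_\Gamma(a)$ be the frequencies in a common sample, accurate to within $\alpha$. Choose $\theta$ uniformly from $[0.6,0.7]$, and let $P_\Gamma=\{a\in P:\hat f_\Gamma(a)\ge\theta\}$.
> 6. The sets $P_\Gamma\setminus U$, for small $\Gamma$, are the new *unfinished* pieces. Discard the rest of $P\setminus U$.

The procedure `Refine`$(\mathcal P,M,\alpha,K)$ starts with the members of $\mathcal P$ unfinished, and applies `Split` to every unfinished piece for $K$ rounds. It then discards the unfinished pieces and returns the finished sets. In the analysis, each discarded set counts as one part.

**Theorem 4.** *Suppose level $j$ is regular, and $\mathcal P$ consists of some parts of a $(\rho_7/2)$-refinement of $\mathcal P_j$. Let $2\le M\le1/\rho$, $\alpha\le\rho_8$, and $K\le1/\rho$. With probability $1-O(\rho)$, `Refine` has the following properties.*

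1. *It cuts at most $\alpha^{1/3}m$ further edges.*
2. *The sets discarded in step 1 are thin, and those discarded in step 6 have total measure $O(\rho)$. A piece still unfinished at the end has at most a $(1.8/M)^K$ fraction of the measure of its member of $\mathcal P$.*
3. *In every $\alpha^{100}$-refinement of the finished sets, one can select fewer than $M$ parts from each finished set so that the unselected parts have total measure at most $\rho_1$.*

**Proof.** For one call to `Split`, let $H$ be the distribution of $(\lambda(a),\lambda(b))$, where $a\sim\pi_P$ and $b\sim\mathrm{pr}^P_\alpha(a)$. It is symmetric. Let $\hat H$ be the distribution of a randomly oriented random edge of the multigraph. Since there are $(\Delta/\rho)^{O(1)}$ labels, $\|\hat H-H\|_1\le\rho_3$ with high probability.

*Part 1.* An edge $ab$ can leave $P_\Gamma$ only if $\Gamma$ has the majority of the samples at $a$ or at $b$. It therefore leaves some $P_\Gamma$ with probability at most $20(\max_\Gamma|f_\Gamma(a)-f_\Gamma(b)|+2\alpha)$. Summing (2) over the groups and using Cauchy–Schwarz, the expected number of such edges is $O(\sqrt\alpha\,\pi(P)m)$. Theorem 2(1) gives $\mathbb E\,e(U,P\setminus U)\le2\alpha^5\pi(P)/\rho_1$. By Markov's inequality, with probability $1-O(\rho)$ we obtain part 1 together with
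$$\sum_{\text{all calls}}e(U,P\setminus U)\le\alpha^4.\tag{7}$$

*Part 2.* The statement about step 1 follows from Lemma 2. For a small group, $f_\Gamma$ has mean at most $1/M+\rho_3$ under $\pi_P$, and is at least $0.6-\alpha$ on $P_\Gamma$. Hence $\pi_P(P_\Gamma)\le1.8/M$.

Let $a\sim\pi_P$, and let $\Gamma$ be the group of $\lambda(a)$. The expectation of $1-f_\Gamma(a)$ is at most $\rho_1+\rho_3$, so $a\in P_\Gamma$ except with probability $6\rho_1$. By Theorem 2(2), the probability that $\Gamma$ is large and $a\notin U$ is at most $3\rho_1$. Step 6 thus discards measure at most $9\rho_1$ in each round.

*Part 3.* Fix an $\alpha^{100}$-refinement and a round. Start with the partition at the beginning of the round. Divide each piece $P$ that passes step 1 into $P\setminus U$ and the given parts of $U$. By part 1 and (7), this is a $\rho_7$-refinement of $\mathcal P_j$. Let $F$ be the map from Lemma 3.

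Let $s_P$ be the probability under $\hat H$ that the two labels have different values of $F$. Lemma 3, Proposition 1, and (7) give
$$\sum_P\pi(P)s_P\le2\rho_2+(\alpha^4+\alpha^{100})/\alpha+\rho_3\le3\rho_2.$$
For each of the fewer than $M$ large groups, select the value of $F$ that has the most volume in that group. Every other value occupies at most half of the group. Since groups are $\rho_1^3$-expanders, the labels with those other values have at most an $s_P/\rho_1^3$ fraction of the volume of the multigraph.

If $a$ lies in an unselected part and $\lambda(a)$ is in a large group, then either $a\notin F(\lambda(a))$ or $\lambda(a)$ is one of those labels. Therefore
$$\sum_P\ \sum_{Q\subseteq U\text{ unselected}}\kappa_P[Q]\le\rho_2+\rho_3+3\rho_2/\rho_1^3\le4\rho_1^7.$$
By Theorem 2(3), these parts have measure at most $\frac2{\rho_1}(4\rho_1^7+2\alpha^{90})\le9\rho_1^6$. Summing over the rounds proves part 3. □

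We apply this procedure twice:
$$\mathcal U'=\texttt{Refine}(\mathcal P_j,\,1/\rho,\,\rho_8,\,K_1),\qquad\mathcal U=\texttt{Refine}(\mathcal U',\,2,\,\rho_{11},\,K_2).$$
Here $K_1$ and $K_2$ are the least integers with $(1.8\rho)^{K_1}<\rho/(8\Delta)$ and $0.9^{K_2}\le\rho^2$. The first call shrinks pieces quickly, and its guarantee allows the second to stop after only $O(\log(1/\rho))$ rounds.

**Corollary 1.** *With probability $1-O(\rho)$, the following hold.*

1. *We have $\mathrm{cut}(\mathcal U)\le3\rho_3$.*
2. *The sets discarded by the two calls, together with the thin members of $\mathcal U$, have measure $O(\rho)$.*
3. *In every $\rho_{13}$-refinement of $\mathcal U$, one can select one part from each member so that the other parts have total measure at most $\rho_1$.*

**Proof.** Parts 1 and 3 follow from Theorems 3 and 4. The two calls together produce a $\rho_5$-refinement of $\mathcal P_j$, so its thin parts have measure at most $\rho_2^5$. By (6), these include all pieces left unfinished by the first call.

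The second call produces a $\rho_{10}$-refinement of $\mathcal U'$, to which Theorem 4(3) for the first call applies. Each piece it leaves unfinished has at most a $\rho^2$ fraction of its member of $\mathcal U'$. The selected ones thus have total measure at most $\rho$, and the unselected ones at most $\rho_1$. □

## 7 Local expander decomposition

A set $P\in\mathcal U$ may still contain small, poorly connected subsets. When the whole graph is available, such subsets can be trimmed by a flow computation [20]. We use a local test followed by one more sweep.

Let $\alpha=\rho_{14}$ and $p_a=\mathrm{pr}^P_\alpha(a)$. Define
$$\nu_a(v)=\mathbb E_{b\sim p_a}A(b,v),\qquad\nu(v)=\mathbb E_{b\sim\pi_P}A(b,v).$$
Let $\ell(a)$ be the probability that a $\rho_1$-walk in $V$, started from $b\sim p_a$, ever leaves $P$. The *defect* of $a$ is
$$D(a)=|\nu_a-\nu|[P]+\ell(a).$$

> `Trim`$(P)$:
> 1. Draw samples from $P$ as in step 1 of `Split`, and discard $P$ if this fails.
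> 2. Let $X=\{a\in P:\hat D(a)\le\rho^2\}$, where $|\hat D-D|\le\rho^2/2$.
> 3. Estimate $\nu[P]=A(P)/\pi(P)$ and $\pi_P(P\setminus X)$ to within $\rho^2$. Discard $P$ if the first estimate is below $\rho/5$ or the second is above $\rho/20$.
> 4. Output $U=$ `Sweep`$(P,1_X,\rho^2,\alpha)$, and discard $P\setminus U$.

To compute these estimates we use a new set of landmarks. By Lemma 1, sums over $v\in P$ may be replaced by weighted sums over landmarks, and $A$ by $\hat A$, with error $O(\sigma)$. The landmarks in $P$ have total weight $O(\Delta^{1-j})$, by (6). It therefore suffices to estimate each $\nu_a(v)$ and $\nu(v)$ to within $\rho_1\Delta^{j-1}$. Since $A\le\Delta^j$, this takes $(\Delta/\rho)^{O(1)}$ samples $b$. The quantities $\ell(a)$ and $\pi_P(P\setminus X)$ are estimated directly, from separate samples.

**Theorem 5.** *With high probability, every set output by `Trim` is a $\rho_{15}$-expander. If the conclusions of Corollary 1 hold, then `Trim` discards total measure $O(\rho)$ from the members of $\mathcal U$.*

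**Proof.** *Expansion.* Since $\nu\le1/\pi(P)$, passing step 3 implies
$$\nu[X]\ge\nu[P]-\pi_P(P\setminus X)\ge\rho/8.$$

Consider an $\alpha$-walk in $P$ from $a$, followed by a $\rho_1$-walk in $P$. The combined length equals $t$ with probability
$$\sum_{k=0}^t\alpha(1-\alpha)^{t-k}\rho_1(1-\rho_1)^k\le2\alpha(1-\alpha)^t,$$
so its endpoint distribution is at most $2p_a$. A vertex sequence contained in $P$ is at least as likely for a walk in $P$ as for a walk in $V$. Since $A\le h$, it follows that for $a\in X$ and $S\subseteq P$,
$$2p_a(S)\ge\nu_a[S]-\ell(a)\ge\nu[S]-2\rho^2.\tag{8}$$

By Theorem 2(2), we have $p_b(X)\le3\rho^2$ for all $b\in P\setminus U$. Comparing with (8) shows that $X\subseteq U$. Since an $\alpha$-walk is memoryless, the probability that it leaves $U$ and then ends in $X$ is also at most $3\rho^2$.

Partition $U$ into $S$ and $S'$, named so that $\nu[S'\cap X]\ge\rho/16$. From any $a\in S\cap X$, the walk ends in $S'\cap X$ without leaving $U$ with probability at least $\rho/32-4\rho^2\ge\rho/40$. Such a walk crosses an edge from $S$ to $S'$. Proposition 1 gives
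$$\pi(S\cap X)\le40\,e(S,S')/(\alpha\rho).$$
Theorem 2(3) now gives $\frac{\rho^2}2\pi(S)\le41\,e(S,S')/(\alpha\rho)$. The number of edges between $S$ and $S'$ is therefore at least $\alpha\rho^3\mathrm{vol}(S)/164\ge\rho_{15}\mathrm{vol}(S)$.

*Discarded measure.* For the analysis, partition each $P\in\mathcal U$ according to the leaders of the vectors $p_a$, using new clocks. By (3) and Proposition 3, the expected fraction of edges cut is at most $\rho_{13}^2$. The partition is thus a $\rho_{13}$-refinement except with probability $\rho_{13}$. Corollary 1(3) implies
$$\sum_P\pi(P)\Pr_{a,b\sim\pi_P}[\text{the leaders of }p_a\text{ and }p_b\text{ differ}]\le2\rho_1+\rho_{13}.$$
The two leaders form a coupling of $p_a$ and $p_b$, and $\mathbb E_{b\sim\pi_P}p_b=\pi_P$. Hence
$$\sum_P\sum_{a\in P}\pi(a)\|p_a-\pi_P\|_1\le5\rho_1.$$

We have $|\nu_a-\nu|[P]\le\|p_a-\pi_P\|_1$. Also $\sum_P\ell[P]\le3\rho_3/\rho_1$, by Proposition 1. So $\sum_PD[P]\le6\rho_1$, and the sets $P\setminus X$ have total measure at most $12\rho_1/\rho^2$. This bounds the loss in step 4.

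A set failing the second test in step 3 has $\pi_P(P\setminus X)\ge\rho/40$, so such sets have total measure at most $480\rho_1/\rho^3\le\rho$. A set failing step 1 or the first test is thin, and is covered by Corollary 1(2). □

The algorithm `PageRank-Decompose` applies `Sort`, the two calls to `Refine`, and `Trim` at each level. Its parts are the sets output by `Trim`, together with a singleton for each discarded vertex. An output set is named by its level, its cell, and the outcomes of the calls to `Split` that led to it.

**Theorem 6.** *Assume the access model of Section 2.2. Let $\epsilon,\gamma\in(0,1/2]$ and $1\le q\le\sqrt m$. There are*
$$\phi=(\epsilon/\log m)^{2^{O(1/\gamma)}}\qquad\text{and}\qquad T=m^\gamma\phi^{-O(\log(1/\phi))},$$
*with absolute implied constants, such that after preprocessing time $Tm/q$ one has access, with high probability, to a partition of $V$ with the following properties.*

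*conductance: every part is a $\phi$-expander;*

*boundary: at most $\epsilon m$ edges join different parts;*

*query time: the name of the part containing any given vertex is found in time $Tq$.*

**Proof.** The conductance bound is Theorem 5.

By Theorems 3 and 5 and Corollary 1, the expected measure discarded at level $j$ is $O(\rho(j))$, and so is the expectation of $\mathrm{cut}(\mathcal U)$. An edge between two parts touches a discarded vertex or is counted in $\mathrm{cut}(\mathcal U)$ at some level. The expected fraction of edges cut is thus $O(\rho(L))\le\epsilon/4$, and one run cuts at most $\epsilon m/2$ edges with probability at least $1/2$.

We set up $O(\log m)$ independent runs, and estimate the fraction cut by each from $O(\epsilon^{-1}\log m)$ random edges. We keep a run whose estimate is at most $3\epsilon/4$. This gives the boundary property with high probability. The preprocessing consists of these queries and four applications of Theorem 1 per level in each run. Since $q\le m/q$, it remains only to bound the query time.

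The sets $Y_j$ and the cells are defined by walks in $V$, so testing membership in them involves no recursion. Finding the piece of a vertex, or calling `Label`, therefore takes time $t_0=q(\Delta/\phi)^{O(1)}$.

A query follows one nested chain of sets through at most $K_1+K_2$ calls to `Split`. Every recursive test concerns a set in this chain, and stops as soon as the tested vertex falls outside it. The groups for each call are computed once per query. Once they are known, a membership test after a call needs only $\rho^{-O(1)}$ labels and $\rho^{-O(1)}$ tests for the preceding set. Its cost at depth $k$ is therefore $\rho^{-O(k)}t_0$.

Computing the groups for one call takes $(\Delta/\rho)^{O(1)}$ membership tests and labels. The procedure `Trim` takes $(\Delta/\rho)^{O(1)}$ membership tests and evaluations of $\hat A(b,\cdot)$. These costs are added along the chain and are not multiplied. Since $\rho^{-K_1}=(\Delta/\rho)^{O(1)}$ and $K_2=O(\log(1/\rho))$, the total is
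$$q\,\Delta^{O(1)}\phi^{-O(\log(1/\phi))}.$$
The exponent of $\Delta$ does not depend on $L$. Taking $L$ to be a large enough multiple of $1/\gamma$ completes the proof. □

For fixed $\gamma$ and $\epsilon\ge\exp(-\log^{1/3}m)$, we have $T=m^{\gamma+o(1)}$. For fixed $\epsilon$, we may instead take $\gamma$ to be a large multiple of $1/\log\log m$ and $q=\sqrt m$. This gives conductance $m^{-o(1)}$ in time $m^{1/2+o(1)}$.

The freedom to choose $q$ lets other sublinear algorithms run on the decomposed graph.

**Corollary 2.** *Let $G'$ be obtained from $G$ by replacing each edge cut in Theorem 6 with a loop at each end. With high probability, any $N\le m$ adaptive degree, neighbor, or random-edge queries to $G'$ can be answered in total time $O(T\sqrt{mN})$, including preprocessing.*

This follows by taking $q=\sqrt{m/N}$, since each such query needs at most two part names.

The exponent $1/2$ cannot be improved. Goldreich and Ron [10] showed that $\Omega(\sqrt m)$ queries are needed to distinguish a random 3-regular graph from a disjoint union of two random 3-regular graphs on a random bisection. The first graph has conductance bounded below by a constant, with probability $1-o(1)$. For a small constant $\epsilon$, any partition of it that cuts at most $\epsilon m$ edges therefore has a part of measure at least $0.9$. In the second graph, every connected part has measure at most $1/2$. Comparing the part names of a constant number of random pairs distinguishes the two. Hence preprocessing time plus query time must be $\Omega(\sqrt m)$, even if parts are only required to be connected.

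The table below compares our algorithm with earlier ones, for constant $\epsilon$ and $\gamma$.

| | Input graph | Parts | Time to find one vertex's part |
|---|---|---|---|
| Global decomposition [20] | arbitrary | conductance $1/\mathrm{polylog}\,m$ | $\tilde O(m)$ |
| Partition oracles [11, 14] | minor-free, bounded degree | constant size | $O(1)$ |
| `PageRank-Decompose` | arbitrary | conductance $1/\mathrm{polylog}\,m$ | $m^{1/2+\gamma+o(1)}$ |

We do not know whether polylogarithmic conductance can be achieved in time $\tilde O(\sqrt m)$.

## 8 Appendix

**Proof of Proposition 1.** The restriction of $\pi$ to $P$ is stationary for the lazy walk in $P$. The weight of the walks that traverse a given edge at step $t\ge1$ is therefore at most $(1-\alpha)^t/2m$. Sum over $t$ and over $E'$. □

**Proof of Proposition 2.** If $W$ is the lazy walk operator in $P$, then $g=\alpha\kappa+(1-\alpha)Wg$. Hence $\kappa-g=\frac{1-\alpha}\alpha(I-W)g$, and summing against $\pi f$ gives (1). Taking $f=g$ and using $g(\kappa-g)\le\kappa^2/4$ gives (2).

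For (3), fix $v\in P$ and let $\kappa=1_v/\pi(v)$. Then $g(a)=\mathrm{pr}^P_\alpha(a)(v)/\pi(v)$ and $g[P]=1$. The function $g$ is positive on the component of $v$ in $P$ and zero elsewhere. Take $f=\log g$ on that component. Since $g\log g\ge g-1$, the left side of (1) is at most $\log g(v)\le\log2m$.

For positive $x,y$ we have $(x-y)^2\le\frac{x+y}2(x-y)(\log x-\log y)$. Cauchy–Schwarz now gives
$$\frac1m\sum_{ab\in E(P)}|g(a)-g(b)|\le\sqrt{8\alpha\log2m}.$$
Multiply by $\pi(v)$ and sum over $v\in P$. □

**Proof of Proposition 3.** The variables $\pi(v)\tau_v/p(v)$ are independent exponentials with rates $p(v)$, which gives the first statement. When $p(v)$ and $p'(v)$ are positive, both leaders equal $v$ with probability
$$\Big(\sum_u\max\Big(\frac{p(u)}{p(v)},\frac{p'(u)}{p'(v)}\Big)\Big)^{-1}\ge\frac{\min(p(v),p'(v))}{\sum_u\max(p(u),p'(u))}.$$
Writing $x=\|p-p'\|_1/2$, the sum over $v$ is at least $(1-x)/(1+x)\ge1-2x$. □

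**Proof of Proposition 4.** Given a part and a value $\psi$, the spectral algorithm from Cheeger's inequality [4, 13] either certifies that the part is a $\psi$-expander or finds a cut of it with conductance $O(\sqrt\psi)$. In the second case, split the part and continue, keeping the original degrees. Charge the cut edges to the smaller side. Each vertex is on the smaller side $O(\log N)$ times, so $O(N\sqrt\psi\log N)$ edges are cut in total. Take $\psi$ to be a small multiple of $\beta^2/\log^2N$. □
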